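# A randomized multiresolution approach to minimize non-convex variational problems with polylogarithmically many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiresolution strategies can greatly reduce the number of evaluations needed to minimize a discretized energy, but their analysis rests on convexity and on the smoothness of the solution. We show that neither property is needed. We consider vector-valued variational problems with $N$ unknowns whose integrand has quadratic growth, may be non-convex, and may change arbitrarily from cell to cell. For every fixed tolerance $\varepsilon$, a randomized strategy finds the *global* minimum value with a number of black-box evaluations that is polylogarithmic in $N$. Any entry of a nearly optimal point can be computed at the same cost. Deterministic methods need a number of evaluations proportional to $N$, and randomized methods need a power of $\log N$. For uniformly convex problems, the optimal power is of order $\log(1/\varepsilon)$.

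## 1 Introduction

Many large-scale problems in mechanics and imaging take the form

$$\text{minimize}\quad F(z)=h^d\sum_{x\in\Omega}f_x(\nabla z(x)),\qquad z\in\mathbb R^N,\quad N\gg1.\tag{1}$$

Here $d\ge2$, $J=2^L$ with $L\ge2$, $h=1/J$, and $\Omega=\{0,\dots,J-1\}^d$ is the set of cells. The unknown $z:\mathbb Z^d\to\mathbb R^m$ vanishes outside the interior nodes $\{1,\dots,J-1\}^d$, so that $L\asymp\log N$. The matrix $\nabla z(x)$ has columns $(z(x+e_i)-z(x))/h$.

Donat and López-Ureña [8] treat $F$ as a black box and minimize it over the nested spaces of Harten's multiresolution framework [15]. For convex problems with smooth solutions, they bound the error of the intermediate solutions. The savings in evaluations are observed numerically and can be large: one test uses 11136 evaluations for 16129 unknowns. They leave non-convex problems and non-smooth solutions open. This raises the question of how far below $N$ the number of evaluations can go, and which hypotheses are really needed.

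We fix $\kappa\ge4$ and consider the class $\mathcal F$ of problems (1) such that

$$f_x(\xi)\ge\kappa^{-1}|\xi|^2-\kappa,\qquad |f_x(0)|,\ |Df_x(0)|\le\kappa,\qquad \operatorname{Lip}(Df_x)\le\kappa .$$

No relation between the integrands of different cells is assumed. The class contains rough diffusion problems with bounded loads, as well as multi-well elastic energies, whose minimizers may develop microstructure at every scale. We denote by $\mathcal C\subset\mathcal F$ the subclass in which every $f_x(\xi)-|\xi|^2/(2\kappa)$ is convex.

Our main result, Theorem 1, is that

$$L^{\varepsilon^{-C}}\ \text{evaluations of }F$$

suffice to find $\min F$ within $\varepsilon$ for every $F\in\mathcal F$. The same number suffices to compute any requested entry of one global $\varepsilon$-minimizer. Randomization is indispensable for this (Proposition 3). Moreover, at least $L^{c\log(1/\varepsilon)}$ evaluations are necessary, already on $\mathcal C$, where this exponent has the right order (Theorem 2 and Corollary 1).

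As in [8], the cost is the number of evaluations. We assume exact arithmetic and measurable algorithms. Constants $c,C>0$ depend only on $d,m,\kappa$.

### 1.1 Related Work

Multilevel optimization methods [11, 14, 22] ultimately work with all $N$ variables, and on non-convex problems they seek stationary points. For rough coefficients, minimization over standard coarse spaces can converge arbitrarily slowly [5].

Numerical homogenization avoids this difficulty either by processing the whole microstructure [2] or by assuming scale separation [9]. Cell formulas for non-convex energies rely on structure such as periodicity [21]. The sublinear solver of [3] has a cost polynomial in the condition number, which here is of order $h^{-2}$. Quantum algorithms with polylogarithmic dependence on the mesh are available for linear equations [6, 7]. We know of no earlier bound sublinear in $N$ for the nonlinear classes $\mathcal C$ or $\mathcal F$.

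Our proof has two parts. We first show that, on a randomly chosen multiresolution ladder, (1) is close to a control problem on a tree, uniformly in the number of levels. Standard sampling methods for such problems are exponential in the depth [16], which would give a power of $N$. We then show that a number of improvement rounds *independent of the depth* is enough.

Several tools come from elsewhere:

- Lipschitz truncation, and its use for higher integrability, follow [1, 18].
- Randomly shifted grids are used in [4, 23].
- Lemma 4 adapts the optimal stopping expansion of Goldberg and Chen [13].
- Smoothing value functions by translation is in the spirit of Krylov [17].
- The lower bound uses laminates [19], Lindeberg's replacement method, and a simulation argument modelled on [12].
- The Appendix combines the iteration of [20] with multilevel Picard sampling [10].

Section 2 reduces (1) to the tree problem, which is solved in Section 3. Section 4 contains the lower bounds, and Section 5 some conclusions.

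## 2 A Multiresolution Framework Without Smoothness

For fields on $\Omega$ we write $\langle p,p'\rangle=h^d\sum_xp(x)\cdot p'(x)$, with norm $\|\cdot\|$. For a set of cells $R$ we write $|R|=h^d\#R$. The orthogonal projection onto the gradients $\{\nabla z:z\in\mathbb R^N\}$ is denoted by $\Gamma$. It does not depend on $F$.

**Lemma 1.** *There is $\alpha=\alpha(d,m,\kappa)>0$ such that every minimizer $z$ of $F\in\mathcal F$ satisfies $h^d\sum|\nabla z|^{2+\alpha}\le C$. For each $\lambda\ge1$ there is $z_\lambda\in\mathbb R^N$ with $|\nabla z_\lambda|\le C\lambda$ and $F(z_\lambda)\le\min F+C\lambda^{-\alpha}$.*

*Proof.* Let $M$ be the centered maximal function of $|\nabla z|$ over cubes of $\mathbb Z^d$. By Poincaré's inequality and telescoping, the mean of $|z-z(x)|$ over the cube of radius $n$ around $x$ is at most $CnhM(x)$.

Hence $z$ is $C\lambda h$-Lipschitz on the set of nodes that satisfy $M\le\lambda$ or are not interior. To compare $x$ with a non-interior node $y$, we use that $z$ vanishes on a fixed fraction of the cube of radius $2|x-y|$ around $x$.

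Let $z_\lambda$ be a Lipschitz extension from this set. Values of $M$ at neighboring nodes are comparable, so $\nabla z_\lambda=\nabla z$ outside $\{M>c\lambda\}$. The inequality $F(z)\le F(z_\lambda)$ then gives

$$\sum_{|\nabla z|>t}|\nabla z|^2\le Ct^2\,\#\{M>t\},\qquad t\ge1 .$$

Multiply by $t^{\alpha-1}$, integrate over $t\ge1$, and apply the maximal theorem. With $C$ independent of $\alpha\le1$, we obtain

$$\sum\big(|\nabla z|^{2+\alpha}-|\nabla z|^2\big)\le C\alpha\sum|\nabla z|^{2+\alpha}.$$

Since $F(z)\le F(0)$ implies $\|\nabla z\|\le C$, a small $\alpha$ gives the first claim. Finally, $F(z_\lambda)-F(z)\le C\lambda^2|\{M>c\lambda\}|\le C\lambda^{-\alpha}$. ∎

The values of $F$ do not determine the individual integrands, but they determine equivalent ones. Put

$$\bar f_x(\xi)=f_x(\xi)-f_x(0)-Df_x(0)\cdot\xi,\qquad q=\Gamma\big(Df_\cdot(0)\big),\qquad \tilde f_x(\xi)=\bar f_x(\xi)+q_x\cdot\xi .$$

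Then $\|q\|\le\kappa$, $|\bar f_x(\xi)|\le\kappa|\xi|^2/2$, and

$$F(z)=F(0)+h^d\sum_x\tilde f_x(\nabla z(x)).\tag{2}$$

We call a cell *inner* if its stencil $\{x,x+e_1,\dots,x+e_d\}$ consists of interior nodes.

**Lemma 2.** *The value $q_x$, and $D\bar f_x(\xi)$ if $x$ is inner, can be computed to any prescribed accuracy with $C$ evaluations of $F$. Hence, for inner cells, $Cn$ evaluations give $\bar f_x(\xi)$ with error at most $|\xi|^2/n$.*

*Proof.* A difference quotient gives any directional derivative of $F$ to any prescribed accuracy. Each entry of $q_x$ equals $\langle Df_\cdot(0),\Gamma p\rangle$ for a known field $p$. This is the derivative of $F$ at $0$ in the direction $v$ defined by $\nabla v=\Gamma p$.

Fix $i$, and let $z$ be supported on the stencil of $x$, with $z(x+e_i)=0$ and $\nabla z(x)=\xi$. Two different stencils share at most one node, so $z$ vanishes on every other stencil containing $x+e_i$. Therefore $\partial_{z(x+e_i)}F(z)-\partial_{z(x+e_i)}F(0)$ is $h^{d-1}$ times the $i$-th column of $D\bar f_x(\xi)$. The last claim follows by quadrature along $[0,\xi]$. ∎

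**Lemma 3.** *Let $0<\varepsilon\le1/2$ and $J\ge\varepsilon^{-C}$. There are known numbers $1\le\rho,\mu,\nu\le\varepsilon^{-C}$ and functions $g_x:\mathbb R^{m\times d}\to[0,1]$, which are $1$-Lipschitz and $1$-periodic in each variable, such that*

$$E(z)=\|\nabla z\|^2+h^d\sum_xg_x(\nabla z(x))$$

*has the following properties.*

1. *$F(\rho z)\le F(0)+\mu E(z)-\nu+C\varepsilon$ for all $z$.*
2. *$F(0)+\mu E(z^\circ)-\nu\le\min F+C\varepsilon$ for some $z^\circ$ with $|\nabla z^\circ|\le1$.*
3. *Any $g_x(\xi)$ can be computed within $\eta\in(0,1)$ with $(\varepsilon\eta)^{-C}$ evaluations of $F$.*

*Proof.* By Lemma 1 there is $z^1$ with $F(z^1)\le\min F+\varepsilon$ and $|\nabla z^1|\le\lambda:=C\varepsilon^{-1/\alpha}$. Put $\Lambda=\kappa+1/\varepsilon$ and $\nu=5\Lambda\lambda^2$.

Call $x$ *exceptional* if it is not inner, or if a fixed computed approximation of $q_x$, with error at most $1$, has norm above $1+\lambda/\varepsilon$. Exceptional cells have total measure at most $C\varepsilon^2/\lambda^2$. All other cells satisfy $|q_x|\le3\lambda/\varepsilon$.

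Set $\check g_x=\nu$ on exceptional cells, and $\check g_x(\xi)=(\nu+\tilde f_x(\xi)-\Lambda|\xi|^2)_+$ on the others. In both cases

$$\tilde f_x(\xi)\le\Lambda|\xi|^2+\check g_x(\xi)-\nu+\varepsilon|q_x|^2 .\tag{3}$$

For $|\xi|\le\lambda$ we have $\tilde f_x(\xi)=\Lambda|\xi|^2+\check g_x(\xi)-\nu$ on non-exceptional cells. On exceptional cells the discrepancy is at most $2\Lambda\lambda^2+\lambda|q_x|$. By Cauchy–Schwarz, its total contribution to the energy is at most $C\varepsilon$.

The non-constant $\check g_x$ have support radius, maximum and Lipschitz constant at most $\varepsilon^{-C}$. Take $\rho$ to be a sufficiently large power of $1/\varepsilon$ and $\mu=\Lambda\rho^2$. Let $g_x$ be the periodic extension of $\check g_x(\rho\xi)/\mu$ from $[-\frac12,\frac12]^{m\times d}$. Periodization can only increase this function, so (2) and (3) give item 1. Item 2 holds with $z^\circ=z^1/\rho$, and item 3 follows from Lemma 2. ∎

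### 2.1 A random interpolatory ladder

**Definition (Tree problem).** We are given a rooted tree with all leaves at depth $D$ and at most $B$ children per node. A random path $T_0,\dots,T_D$ starts at the root and moves at each step to a uniformly chosen child.

Each internal node has a set of *actions*. An action $v$ has a cost $c(v)$ and assigns a displacement $a(v,T')\in\mathbb R^r$, $r=md$, to each child $T'$. Averaging over the children,

$$\mathbb E\,a(v,T')=0,\qquad \mathbb E\,|a(v,T')|^2\le c(v).$$

There is always a null action of cost zero. Each leaf $x$ carries a $1$-Lipschitz, $1$-periodic function $g_x:\mathbb R^r\to[0,1]$.

A *control* $\pi$ selects one action at each internal node. If $c_j,a_j$ are the costs and displacements met along the path, its value is

$$\mathcal J(\pi)=\mathbb E\Big[\sum_{j=1}^Dc_j+g_{T_D}\Big(\sum_{j=1}^Da_j\Big)\Big].$$

We now associate a tree problem to $E$. Let $\eta$ be small, $J\ge1/\eta$, and let $b\in[\eta^{-4},2\eta^{-4})$ be a power of two. Draw a residue $i_0$ modulo $b$ and a shift $s\in\Omega$, uniformly and independently. Let $\ell_1>\dots>\ell_D=1$ consist of $1$ and all the numbers $b^{2i}\le\eta J$ with $i\ge1$ and $i\equiv i_0\pmod b$.

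The grids $\mathcal G^j=s+\ell_j\mathbb Z^d$ are nested. The cubes of level $j$ are the sets of cells $y+\{0,\dots,\ell_j-1\}^d$, $y\in\mathcal G^j$. Let $A_j$ denote averaging over these cubes. Let $I_j$ denote decimation to $\mathcal G^j$ followed by multilinear prediction.

The root $T_0$ is the union of the cubes of level $1$ contained in $\Omega$. The other nodes are the cubes inside $T_0$, and the leaves are cells. Thus

$$|T_0|\ge1-2d\eta,\qquad D\le L,\qquad B\le(b^{2b}/\eta)^d .$$

An action at a node $T$ of depth $j-1$ is a grid function $v=I_jv$ that vanishes on the boundary of the box occupied by $T$ and outside it. Its displacements are the values of $A_j\nabla v$ on the children. Its cost is

$$c(v)=|T|^{-1}\big(\|A_j\nabla v\|^2+\eta^{-2}\|\nabla v-A_j\nabla v\|^2\big).$$

A control therefore describes a multiresolution expansion $z_\pi=\sum_Tv_T\in\mathbb R^N$ whose details vanish on the faces of all coarser cubes.

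**Proposition 1.** *(a) If $\mathcal J(\pi)\le2$, then $E(z_\pi)\le\mathcal J(\pi)+C\eta$.*

*(b) Fix $z^\circ$ with $|\nabla z^\circ|\le1$. With probability at least $0.9$, $\inf_\pi\mathcal J(\pi)\le E(z^\circ)+C\eta$.*

*Proof.* Let $v_j$ be the sum of the actions at depth $j-1$, and put $a_j=A_j\nabla v_j$ and $w_j=\nabla v_j-a_j$. The fields $a_j$ are martingale differences, so they are orthogonal.

(a) On each cube of level $j$, the field $w_j$ is a multi-affine polynomial with mean zero. For $i>j$, the inverse inequality for such polynomials gives

$$|\langle w_j,w_i\rangle|=|\langle w_j-A_iw_j,w_i\rangle|\le C(\ell_i/\ell_j)\|w_j\|\|w_i\| .$$

Hence $\|\nabla z_\pi-\sum a_j\|^2\le C\sum\|w_j\|^2\le C\eta^2$. The claim follows because $\|\sum a_j\|^2\le2$, the $g_x$ are $1$-Lipschitz, and the cells outside $T_0$ contribute at most $C\eta$.

(b) Multiplying $z^\circ$ by a cut-off, we obtain $z$ that vanishes within $2\eta J$ nodes of the boundary, with $|\nabla z|\le C$ and $E(z)\le E(z^\circ)+C\eta$. We regard $z$ as $J$-periodic.

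Say that a frequency $\theta\in(-\pi,\pi]^d$ lies in *band* $j$ if

$$|\theta|\ell_{j-1}\ge b\qquad\text{and}\qquad|\theta|\ell_j\le1/b .$$

The first condition is omitted for $j=1$ and the second for $j=D$. The bands are disjoint. A frequency misses all of them only if $1/b<|\theta|\ell_j<b$ for some $j<D$. At most one number $b^{2i}$ can play the role of $\ell_j$ here, so this has probability at most $1/b$.

Let $z_j$ be the part of the Fourier expansion of $z$ in band $j$. Let $\chi_j(x)=\min\{1,b\,\mathrm{dist}_j(x)/\ell_j\}$, where $\mathrm{dist}_j$ is the distance to the grid hyperplanes of level $j$. Define

$$v_1=I_1z,\qquad v_j=I_j(\chi_{j-1}z_j)\quad(j\ge2).$$

Restricted to $T_0$, these functions form a control. Consider the error

$$\mathcal Q(z)=\Big\|\nabla z-\sum a_j\Big\|^2+\sum\|w_j\|^2 .$$

This is a quadratic form on periodic functions. Its average over $s$ is translation invariant, and hence diagonal in the Fourier basis. It is therefore enough to estimate it for $z=e^{i\theta\cdot x}$. We drop the common factor $1/h$ from all gradients, so that $|\nabla z|\asymp|\theta|$.

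We always have $|\nabla I_1z|\le C\min\{|\theta|,1/\ell_1\}$. Thus $\mathcal Q\le C|\theta|^2$ if $\theta$ lies in no band. If $\theta$ lies in band $j$, then

$$|\nabla I_jz-\nabla z|+|\nabla z-A_j\nabla z|\le C|\theta|/b ,$$

since the left side is at most $C\ell_j|\theta|^2$ and vanishes for $j=D$.

If moreover $j\ge2$, then $|\nabla v_1|\le C|\theta|/b$. Also, $\chi_{j-1}z$ is $C|\theta|$-Lipschitz, so $|\nabla v_j|\le C|\theta|$. Finally, $\nabla v_j=\nabla I_jz$ outside a set of measure $C/b$. Hence $\mathcal Q\le C|\theta|^2/b$ in every band.

For our function $z$, it follows that $\mathbb E\mathcal Q\le C/b$. With probability at least $0.9$ we then have $\mathcal Q\le C\eta^4$. In that case the control satisfies $|T_0|\mathcal J\le E(z)+C\eta^2$, which proves (b). ∎

## 3 A Sampling Strategy for the Tree Problem

We assume access to fixed approximations $\hat g_x(\xi)\in[0,1]$ of $g_x(\xi)$, with error at most $\eta\le1/4$. We write $\mathbb E_T$ for expectation along the random path started at $T$. A function on the tree is a *submartingale* if its value at each internal node is at most its mean over the children.

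We first make the problem finite. Put $\gamma=1/\lceil D/\eta\rceil$.

- Round each coordinate of each displacement up or down to $\gamma\mathbb Z$, preserving the zero mean. Add $r\gamma^2$ to the cost of each non-null action. Now $\mathbb E|a|^2\le2c(v)$.
- Discard the actions of cost above $1$, since null actions on the whole subtree do better.
- For each of the finitely many remaining displacement patterns, keep one action whose cost is within $\eta/D$ of the infimum. For the zero pattern, keep the null action.

The optimal value and the value of each remaining control change by at most $C\eta$. By periodicity, the accumulated displacement can be viewed as a *state* in the finite set $X=(\gamma\mathbb Z/\mathbb Z)^r$.

Our building block is an approximate solution of optimal stopping problems. It uses empirical means, each formed from its own $n_0$ random leaves. These samples are drawn once and reused whenever the same mean is needed.

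**Lemma 4.** *Let $0<\beta<1$, $k=\lceil6/\beta\rceil$ and $\theta=\beta/(8kD)$. To a function $Z$ on a subtree, with values in $[0,3]$, one can associate a function $\mathcal SZ$ with the following properties, provided that all empirical means are accurate to $\theta$.*

1. *$\mathcal SZ$ is a submartingale and $0\le\mathcal SZ\le Z$.*
2. *From each node $S$ there is a stopping time $\tau$ with $\mathbb E_SZ(T_\tau)\le\mathcal SZ(S)+\beta$.*
3. *One value of $\mathcal SZ$, or one stopping decision, requires at most $(2n_0D)^{C/\beta}$ values of $Z$.*

*Proof.* Fix $S$ and set $H_S^0=0$ on its subtree. For a leaf $x$, let $m^i(x)$ be the minimum of $Z-H_S^i$ along the path from $S$ to $x$. For $T$ of depth $j$, set

$$\mu^i(T)=\big(\widehat{\mathbb E}_Tm^i-3\theta(D-j)\big)_+,\qquad H_S^{i+1}=H_S^i+\mu^i ,$$

where $\widehat{\mathbb E}_T$ is an empirical mean over leaves below $T$.

The depth-dependent correction makes $\mu^i$ a submartingale. If $H_S^i\le Z$, then $m^i\ge0$, $\mu^i=m^i$ at the leaves, and

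$$\mathbb E_Tm^i-4D\theta\le\mu^i(T)\le\mathbb E_Tm^i\le Z(T)-H_S^i(T).$$

By induction, $0\le H_S^i\le Z$ for all $i$.

The numbers $m^i(x)$ decrease with $i$, and $\sum_{i\le k}m^i(x)\le Z(x)\le3$. Thus every path meets a node where $Z-H_S^k\le3/(k+1)$. Stopping at the first such node gives

$$\mathbb E_SZ(T_\tau)\le\frac3{k+1}+\sum_{i<k}\mathbb E_Sm^i\le H_S^k(S)+\beta .$$

Define $\mathcal SZ(T)$ as the maximum of $H_S^k(T)$ over the ancestors $S$ of $T$ in the given subtree, including $T$ itself. Items 1 and 2 follow. One value of $H^{i+1}_S$ uses at most $Cn_0D$ values of $H^i_S$ and $Z$, which gives item 3. ∎

For a sufficiently small constant $c_0$, set

$$\delta=c_0\eta^{r+4},\qquad K=\lceil20/(\eta\delta)^2\rceil,\qquad\beta=\eta/K .$$

Let $\varphi\ge0$ be a smooth periodic function, supported within distance $\eta$ of $0$, with mean $1$ over $X$. We choose it with derivatives up to order three bounded by $C\eta^{-r-3}$.

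We construct functions $Y^n(T,\xi)$ and $U^n(T,\xi)$ for $\xi\in X$ and $0\le n\le K$. We start with $Y^0=\hat g$ at the leaves and $Y^0=1$ elsewhere. Round $n$ consists of four steps.

**1.** For each $\xi$, put $U^n(\cdot,\xi)=\mathcal S\,Y^n(\cdot,\xi)$.

**2.** Smooth in the state variable:

$$W^n(T,\xi)=\frac1{\#X}\sum_{\zeta\in X}\varphi(\xi-\zeta)\,U^n(T,\zeta),\qquad\xi\in\mathbb R^r .$$

**3.** For each *frozen state* $\xi\in X$, define the *greedy action* at $T$ as a fixed minimizer of

$$(1+\eta)\,c(v)+\mathbb E\,W^n\big(T',\xi+a(v,T')\big),\tag{4}$$

where $T'$ is a random child of $T$. Starting from a node $S$, apply these actions, always with the same $\xi$. Switch to null actions once the accumulated cost exceeds $1$. Let $M(T)$ and $\Theta(T)\le2$ be the displacement and cost accumulated on arrival at $T$.

**4.** For $\xi'\in X$, put $Z_{S,\xi,\xi'}(T)=\Theta(T)+U^n(T,\xi'+M(T))$ and

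$$Y^{n+1}(S,\xi')=\min\Big\{U^n(S,\xi'),\ \min_{\xi\in X}\mathcal SZ_{S,\xi,\xi'}(S)\Big\}.$$

The smoothed function is used only to propose actions, and these are evaluated with $U^n$. For this reason the smoothing error does not accumulate over the rounds.

### 3.1 Theoretical results on the strategy

We assume for the moment that all empirical means are accurate. Then $U^n(\cdot,\xi)$ is a submartingale and $0\le U^{n+1}\le U^n\le1$.

By Lemma 4, $U^{n+1}(S,\xi')\le\mathbb E_SZ_{S,\xi,\xi'}(T_\tau)$ for every stopping time $\tau$. Since $M$ and $\Theta$ do not depend on $\xi'$, we may average over $\xi'$ with weight $\varphi(\xi-\xi')$. This gives

$$W^{n+1}(S,\xi)\le\mathbb E_S\big[\Theta(T_\tau)+W^n(T_\tau,\xi+M(T_\tau))\big].\tag{5}$$

**Lemma 5.** *From every node $S$ and initial state $\xi'$ there is a control whose value, computed with $\hat g$, is at most $U^n(S,\xi')+(2n+1)\beta$.*

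*Proof.* The null control has value at most $Y^0$.

Suppose that $Y^n+2n\beta$ can be achieved from every node and state. Use null actions until the stopping time of Lemma 4 for $Y^n(\cdot,\xi')$, and then switch to that control. This achieves $U^n+(2n+1)\beta$.

To achieve $Y^{n+1}+(2n+2)\beta$, select the minimizing option in Step 4. If it is $U^n$, use the control just constructed. If it is given by a frozen state $\xi$, follow Step 3 until the stopping time for $Z_{S,\xi,\xi'}$, and then use the control for $U^n$. ∎

To compare with the optimum, we need to know how much is lost by freezing the state. Define

$$G_T^n(\xi,v)=\mathbb E\,W^n(T',\xi+a(v,T'))-W^n(T,\xi),$$

$$\Phi^n(T)=\frac1{\#X}\sum_{\zeta\in X}\big(U^n(T,\zeta)+U^n(T,\zeta)^2\big),\qquad\omega_T^n=\mathbb E\,\Phi^n(T')-\Phi^n(T).$$

Note that $0\le\Phi^{n+1}\le\Phi^n\le2$.

**Lemma 6.** *If $|\xi-\xi'|\le\delta$, then $|G_T^n(\xi,v)-G_T^n(\xi',v)|\le\frac\eta2\big(c(v)+\omega_T^n\big)$.*

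*Proof.* We omit $n$ and write $U_T=U(T,\cdot)$ and $\bar U=\mathbb EU_{T'}$, and similarly for $W$. Since $\mathbb Ea=0$,

$$\begin{aligned}G_T(\xi,v)={}&\mathbb E\big[W_{T'}(\xi+a)-W_{T'}(\xi)-DW_{T'}(\xi)\cdot a\big]\\&+\mathbb E\big[D(W_{T'}-\bar W)(\xi)\cdot a\big]+(\bar W-W_T)(\xi).\end{aligned}$$

With normalized norms on $X$, the gradient of this expression in $\xi$ is bounded by

$$C\eta^{-r-3}\big(\mathbb E|a|^2+\mathbb E\|U_{T'}-\bar U\|_{2}^2+\|\bar U-U_T\|_{1}\big).$$

Because $0\le U_T\le\bar U$, the last two terms add up to at most $\omega_T$. The claim follows if $c_0$ is small enough. ∎

**Proposition 2.** *With $(DB/\eta)^{\eta^{-C}}$ values of $\hat g$, one can compute a number $\hat e$ and the actions of a control $\pi$ along any given path. The control does not depend on the path requested. With probability at least $0.9$,*

$$\mathcal J(\pi)-C\eta\le\hat e\le\inf\mathcal J+C\eta .$$

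*Proof.* Let $\hat e$ be the minimum of $U^K(T_0,\zeta)$ over $\zeta\in X$ with $|\zeta|\le\eta$. Let $\pi$ be the control of Lemma 5 for the minimizing $\zeta$. Replacing $\zeta$ by $0$ and $\hat g$ by $g$ changes its value by at most $2\eta$. This gives the first inequality. Since $\hat e\le W^K(T_0,0)$, it remains to bound $W^K(T_0,0)$.

*Division into phases.* Take an optimal control of the finite problem. Let $v_j^*$, $c_j^*$ and $p_j^*$ be its actions, costs and accumulated displacements along the random path. Note that $\mathbb E\sum c_j^*\le1$.

Put $\tau_0=0$. Phase $i$, for $1\le i\le K$, starts at $S=T_{\tau_{i-1}}$ and uses round $n=K-i$ with frozen state $\xi=p^*_{\tau_{i-1}}$. Let $v_j,c_j,M_j,\Theta_j$ refer to the greedy actions of this phase, and put $M_j^*=p_j^*-\xi$. The phase ends at the first time $\tau_i$ at which

$$|M_j|^2+|M_j^*|^2+\Theta_j>\delta^2,\tag{6}$$

or at $D$ if there is no such time.

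*One step.* For $\tau_{i-1}<j\le\tau_i$, both $M_{j-1}$ and $M^*_{j-1}$ have length at most $\delta$, and the greedy actions have not been switched off. Write $G_j=G^n_{T_{j-1}}$ and $\omega_j=\omega^n_{T_{j-1}}$. Lemma 6, the minimality in (4), and Lemma 6 again give

$$\begin{aligned}G_j(\xi+M_{j-1},v_j)+\big(1+\tfrac\eta2\big)c_j&\le G_j(\xi,v_j)+(1+\eta)c_j+\tfrac\eta2\omega_j\\&\le G_j(\xi,v_j^*)+(1+\eta)c_j^*+\tfrac\eta2\omega_j\\&\le G_j(p_{j-1}^*,v_j^*)+(1+2\eta)c_j^*+\eta\,\omega_j .\end{aligned}$$

*One phase.* Sum over the phase and take expectations. The terms $G_j$ telescope on both sides. Using (5), we obtain

$$\mathbb EW^{n+1}(T_{\tau_{i-1}},p^*_{\tau_{i-1}})+\tfrac\eta2\,\mathbb E\sum c_j\le\mathbb EW^n(T_{\tau_i},p^*_{\tau_i})+\mathbb E\sum\big((1+2\eta)c_j^*+\eta\,\omega_j\big).\tag{7}$$

*All phases.* Each phase uses a different function $U^n$. Nevertheless, the monotonicity of $\Phi^n$ in $n$ bounds the total error:

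$$\begin{aligned}\mathbb E\sum_{j\le\tau_K}\omega_j&=\sum_{i=1}^K\mathbb E\big[\Phi^{K-i}(T_{\tau_i})-\Phi^{K-i}(T_{\tau_{i-1}})\big]\\&\le\sum_{i=1}^K\mathbb E\big[\Phi^{K-i}(T_{\tau_i})-\Phi^{K-i+1}(T_{\tau_{i-1}})\big]\le2 .\end{aligned}$$

Adding the inequalities (7) therefore yields

$$W^K(T_0,0)+\tfrac\eta2\,\mathbb E\sum_{j\le\tau_K}c_j\le\mathbb EW^0(T_{\tau_K},p^*_{\tau_K})+\mathbb E\sum_{j\le D}c_j^*+4\eta .\tag{8}$$

The right side is at most $3$, so $\mathbb E\sum c_j\le6/\eta$.

If $\tau_K<D$, all $K$ phases ended by (6). Both $M$ and $M^*$ are martingales, and $\mathbb E|a|^2\le2c(v)$. Hence

$$K\delta^2\,\mathbb P(\tau_K<D)\le\mathbb E\sum_{j\le\tau_K}(3c_j+2c_j^*)\le20/\eta ,$$

so that $\mathbb P(\tau_K<D)\le\eta$. At the leaves $W^0\le g+2\eta$, and elsewhere $W^0\le1$ on $X$. Thus (8) shows that $W^K(T_0,0)$ exceeds the optimal value of the finite problem by at most $7\eta$.

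*Accuracy and cost.* Order the empirical means so that each depends only on earlier ones. As long as the earlier ones are accurate, each mean averages a function with values in $[0,3]$ that is independent of its own sample. The logarithm of the number of means over the whole tree is at most $CD\log(DB/\eta)$. By Hoeffding's inequality, $n_0=(DB/\eta)^C$ makes all of them accurate with probability at least $0.9$.

Values are computed only on demand. A greedy action needs at most $B\,\#X$ values of $U^n$. By Lemma 4, one value of $U^{n+1}$ then needs $(DB/\eta)^{C/\beta}$ values of $U^n$. The total exponent is $CK/\beta\le\eta^{-C}$. Following $\pi$ along a path involves $CKD$ decisions, each within the same bound. ∎

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There is a randomized algorithm that, for every $F\in\mathcal F$, returns a number $\hat F$ after at most $L^{\varepsilon^{-C}}$ evaluations of $F$. Its random choices also determine a vector $\hat z\in\mathbb R^N$, any entry of which can be computed with at most $L^{\varepsilon^{-C}}$ evaluations. With probability at least $2/3$,*

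$$|\hat F-\min F|\le\varepsilon\qquad\text{and}\qquad F(\hat z)\le\min F+\varepsilon .$$

*Proof.* If $J\le\varepsilon^{-C}$, we search a $c\varepsilon$-net of the ball $\{\|\nabla z\|\le C\}$. It has $(C/\varepsilon)^N\le2^{\varepsilon^{-C}}$ points.

Otherwise, we apply Lemma 3, and then Propositions 1 and 2 with $\eta=c\varepsilon/\mu$. Since $\inf\mathcal J\le1$, the control obtained has $\mathcal J(\pi)\le2$. With probability at least $0.8$,

$$E(z_\pi)-C\eta\le\hat e\le E(z^\circ)+C\eta .$$

Put $\hat z=\rho z_\pi$ and $\hat F=F(0)+\mu\hat e-\nu$. By Lemma 3,

$$\min F\le F(\hat z)\le\hat F+C\varepsilon\le\min F+C'\varepsilon .$$

An entry of $z_\pi$ involves only the actions along one path. Since $D\le L$ and $B\le2^{\varepsilon^{-C}}$, the cost is as stated. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. ∎

*Remark.* If the integrands can be evaluated individually, we may take $q_x=Df_x(0)$ and estimate $F(0)$ by sampling. The algorithm then inspects only $L^{\varepsilon^{-C}}$ cells of the medium.

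## 4 Lower Bounds

We consider only the estimation of $\min F$ on $\mathcal C$. We take $m=1$, since further components can be given the Dirichlet energy.

**Proposition 3.** *For $\varepsilon<2^{-d-2}$, a deterministic algorithm needs more than $2^{-d-1}J^d$ evaluations.*

*Proof.* Let $u$ take values in $[-1,1]$ and be supported on the $(J/2)^d$ interior nodes whose coordinates are all odd. The function

$$F_u(z)=\tfrac12\|\nabla z\|^2+d^{-1/2}h\langle\nabla u,\nabla z\rangle$$

belongs to $\mathcal C$, and $\min F_u=-h^d\sum u^2$.

Run the algorithm on $F_0$. Requiring the same answers from $F_u$ imposes one homogeneous linear constraint on $u$ per evaluation. With at most $\frac12(J/2)^d$ constraints, an extreme point of the feasible set has at least half of its coordinates equal to $\pm1$. For this point $\min F_u\le-2^{-d-1}$, whereas $\min F_0=0$. ∎

For randomized algorithms we build two random media that have different minimizers but are hard to tell apart. The notation below is independent of that of Sections 2.1 and 3.

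### 4.1 Nested laminates

A *law* is a function $\phi:\mathbb R\to\mathbb R$ with difference quotients in $[1,2]$ and $|\phi(0)|\le1$. A cell with law $\phi$ has the integrand

$$f_x(\xi)=\int_0^{\xi_1}\phi+\frac12\sum_{i\ge2}\xi_i^2 .$$

For a random law, the *parallel mean* $\mathbb E\phi$ and the *series mean* $(\mathbb E\phi^{-1})^{-1}$ are again laws. Put $\phi_0(t)=\max\{t,2t\}$.

Let $b$ be a power of two. We use boxes $I_1\times I_2\times\{0,\dots,J-1\}^{d-2}$. A box is *vertical* if $\#I_2=b^2\#I_1$ and *horizontal* if $\#I_1=b^2\#I_2$. Cutting its long side divides a box of either kind into $b^4$ children of the other kind.

**Lemma 7.** *If $R$ is vertical, then $\|(I-\Gamma)1_Re_1\|^2\le C|R|/b$. If $R$ is horizontal, then $\|\Gamma1_Re_1\|^2\le C|R|/b$.*

*Proof.* Let $R$ be vertical, $w=\#I_1$, and take an interval $I'\supset I_1$ of length $bw$ in the grid. Let $a(x_1)$ be the discrete primitive of $1_{I_1}-b^{-1}1_{I'}$, so that $|a|\le hw$. Let $\chi(x_2,\dots,x_d)$ be a cut-off of the cross-section of $R$ with transition width $bw$. Then $a\chi$ is admissible and $\|\nabla(a\chi)-1_Re_1\|^2\le C|R|/b$.

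If $R$ is horizontal, the same argument gives $\|\Gamma1_Re_2\|^2\ge(1-C/b)|R|$. We also have $\sum_i\|\Gamma1_Re_i\|^2\le|R|$, because our gradients are periodic gradients, and the symbol of the periodic projection has trace at most one. The claim follows. ∎

Let $\mu_+$ be uniform on $\{\pm\frac12\}$. Let $\mu_-$ give mass $\frac18$ to each of $\pm1$ and mass $\frac34$ to $0$. Their first two moments agree. Put $D=\lceil\sqrt L\rceil$. A *composite* of rank $j$ and sign $\tau\in\{+,-\}$ on a horizontal box is defined as follows.

- **Rank $0$.** The children, called *grains*, receive the laws $\phi_0+U$, with independent $U\sim\mu_\tau$.
- **Rank $j\ge1$.** Attach independent $\mathcal N(0,1/D)$ variables to the descendants at relative depths $1,3,\dots,2D-1$ if $\tau=+$, and at depths $2,4,\dots,2D$ if $\tau=-$. The descendants at depth $2D+2$ are called *slots*. For a slot, let $G$ be the sum of the variables on its ancestors, and let $Y=G+\zeta$ with an independent $\zeta\sim\mathcal N(0,1)$. Independently, with probability $\frac34$, the slot receives the law $\phi_0$. Otherwise it receives a composite of rank $j-1$ and sign $\operatorname{sgn}Y$.

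We assign an *effective law* $\psi_R$ to each box, working upwards from the terminal boxes, where it is the actual law. For a horizontal box it is the series mean, and for a vertical box the parallel mean, of the effective law of a child. Each mean is taken over that child's own random variables. Let $\psi_j^\tau$ be the effective law of a composite.

**Lemma 8.** *$\delta_j:=\psi_j^+(0)-\psi_j^-(0)\ge140^{-j}/18$.*

*Proof.* The number $s=\psi_0^\tau(0)$ solves $\mathbb E\phi_0^{-1}(s-U)=0$, that is, $s=\mathbb E(U-s)_+$. It equals $1/6$ for $\mu_+$ and $1/9$ for $\mu_-$.

For $j\ge1$, the parent of a slot has the effective law

$$\chi_t=\tfrac34\phi_0+\tfrac{1+t}8\psi_{j-1}^++\tfrac{1-t}8\psi_{j-1}^-,\qquad t=\mathbb E[\operatorname{sgn}Y\mid G].$$

Since $G\sim\mathcal N(0,1)$, the variable $t$ is uniform on $[-1,1]$. Levels without random variables do not change the effective law. Hence $\psi_j^-=\mathbb E\chi_t=\chi_0$, while $\psi_j^+$ is the series mean of $\chi_t$.

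Put $s=\chi_0(0)$, so that $\chi_t(0)=s+t\delta_{j-1}/8$. The slopes of $\chi_t$ are at most $5/4$ on the negative half-line and at least $7/4$ on the positive one. Therefore

$$\mathbb E\chi_t^{-1}(s)\le-\Big(\frac45-\frac47\Big)\frac{\delta_{j-1}}{32}=-\frac{\delta_{j-1}}{140}.$$

As $\psi_j^+$ has slopes at least $1$, we get $\delta_j\ge\delta_{j-1}/140$. ∎

Fix $k$ and a vertical box $R_0$ with $|R_0|=b^{-2}$. Fill its children with independent composites of rank $k$ and common sign $\tau$. Outside $R_0$ use the law $t\mapsto t+\sigma_0$, where $\sigma_0=\psi_k^-(0)$. For fixed $k$ and $b$, this construction fits in the grid when $L$ is large.

Put $\pi_\tau=(\psi_k^\tau)^{-1}(\sigma_0)$ and $\Delta=140^{-k}/36$. Then $\pi_-=0$ and $\pi_+\le-\Delta$.

**Lemma 9.** *Let $\ell(z)=|R_0|^{-1}\langle\nabla z,1_{R_0}e_1\rangle$. The minimizer $z^*$ satisfies $\mathbb E|\ell(z^*)-\pi_\tau|^2\le C/b$.*

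*Proof.* We assign pairs $(p_R,\sigma_R)$ with $\sigma_R=\psi_R(p_R)$, starting from $(\pi_\tau,\sigma_0)$ at $R_0$. A vertical box inherits $\sigma$ from its parent, and a horizontal box inherits $p$.

By the definition of the two means, $p$ and $\sigma$ are martingales along each branch, and they never move at the same step. Their terminal values therefore satisfy $\mathbb E\,p(\sigma-\sigma_0)=0$. Since $p(\sigma-\sigma_0)\ge p^2-2|p|$, both have bounded second moments.

Let $dp_R,d\sigma_R$ be the increments, with $dp_{R_0}=\pi_\tau$. The fields

$$\mathbf p=\sum_{R\text{ vertical}}dp_R\,1_Re_1,\qquad\boldsymbol\sigma=\sigma_0e_1+\sum_{R\text{ horizontal}}d\sigma_R\,1_Re_1$$

satisfy $\boldsymbol\sigma(x)=Df_x(\mathbf p(x))$ in every cell. Increments of different boxes are uncorrelated, and $\Gamma$ annihilates constants. Lemma 7 thus gives

$$\mathbb E\|(I-\Gamma)\mathbf p\|^2+\mathbb E\|\Gamma\boldsymbol\sigma\|^2\le C|R_0|/b .$$

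By strong convexity, $\|\Gamma\mathbf p-\nabla z^*\|\le\|\Gamma\boldsymbol\sigma\|+2\|(I-\Gamma)\mathbf p\|$. Hence $\mathbb E\|\mathbf p-\nabla z^*\|^2\le C|R_0|/b$.

Finally, the mean of $\mathbf p\cdot e_1$ over $R_0$ has expectation $\pi_\tau$. Its variance is at most $Cb^{-4}$, because $|R|\le b^{-4}|R_0|$ for $R\ne R_0$. ∎

### 4.2 The sign is hard to detect

The positions of the grains are independent of all signs. We reveal them to the algorithm and condition on them. A *sign query* asks for the sign of the rank $0$ composite containing a given grain.

**Lemma 10.** *For a procedure making at most $Q$ sign queries, the output distributions for $\tau=+$ and $\tau=-$ differ by at most $Q(CD^{-1/4})^k$ in total variation.*

*Proof.* A *simulator* answers adaptive queries with the correct joint distribution, and may read $\tau$ at some point. Call it *$\varrho$-lazy* if, against every querying strategy, it reads $\tau$ with probability at most $\varrho\,\mathbb EQ'$. Here $Q'$ counts the queries up to and including the one that causes the reading, or all queries if there is no reading.

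Consider first queries to the variables $Y$ of one composite. Their covariance matrices for the two signs dominate $I$, have diagonal $2$, and differ entrywise by at most $1/D$. For $t$ distinct slots, the inverse matrices therefore differ by at most $t/D$ in operator norm.

Given the previous answers $y$, the two conditional laws of the $t$-th answer are Gaussian with variances in $[1,2]$. Reading their means and variances from the inverse matrices, we see that they differ by at most $Ct(1+|y|)/D$ in total variation.

The simulator draws from a maximal coupling of these two laws, and reads $\tau$ only if the two values differ. The standardized innovations are independent $\mathcal N(0,1)$ variables and the covariance has norm at most $2t$, so $\mathbb E|y|\le Ct$. For any integer $n\ge1$, the probability of reading $\tau$ is thus at most

$$\mathbb P(Q'\ge1)\,Cn^3/D+\mathbb P(Q'>n)\le(Cn^3/D+1/n)\,\mathbb EQ' .$$

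Taking $n=\lceil D^{1/4}\rceil$ gives $\varrho=CD^{-1/4}$.

A composite of rank $0$ has a $1$-lazy simulator. For rank $j$, run independent $\varrho^{j-1}$-lazy simulators in the filled slots. Whenever one of them needs its sign, query the simulator for $Y$.

Until a slot's simulator asks for its sign, the rest of the system acts on it as a querying strategy with independent randomness. Summing over the slots, the expected number of queries to $Y$ until $\tau$ is read is at most $\varrho^{j-1}\mathbb EQ'$. The combined simulator is therefore $\varrho^j$-lazy.

Apply this to the children of $R_0$. The runs for the two signs coincide unless $\tau$ is read, which has probability at most $\varrho^kQ$. ∎

An exact evaluation of $F$ involves all grains at once, so Lemma 10 does not yet apply. We replace the vector $U$ of grain values by $u=U+\vartheta Z$, where $\vartheta=1/L$ and $Z$ is standard Gaussian. There are at most $2^{dL}$ grains, so $\max|\vartheta Z_i|\to0$ in probability as $L\to\infty$. By strong convexity, $\ell(z^*)$ changes by $o(1)$ in probability.

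**Lemma 11.** *For the perturbed medium, $Q\le N$ evaluations of $F$ can be simulated with $(QL)^{11}$ sign queries, up to a total variation error that tends to zero as $L\to\infty$.*

*Proof.* Fix all signs and the random choices of the algorithm. Up to a known term, an evaluation is a linear functional of $u$. By Gram–Schmidt, we may assume that the algorithm observes $y_t=v_t\cdot u$ for adaptively chosen orthonormal vectors $v_t$. We add dummy grains if there are fewer than $Q$, and let $n\le2J^d$ be the total number.

Let $V_t$ have rows $v_1,\dots,v_t$. The density of $y_{\le t}$ is $(2\pi\vartheta^2)^{-t/2}P_t$, where

$$P_t=\mathbb E_U\exp\big(-|y_{\le t}-V_tU|^2/(2\vartheta^2)\big).$$

Put $\gamma=(QL)^{-5}$. Call a grain *heavy* at time $t$ if its column in $V_t$ has norm above $\gamma$. At most $Q/\gamma^2$ grains ever become heavy.

At time $t$, the simulator queries the signs of the heavy grains and assigns the sign $+$ to the others. Let $P_t',P_{t-1}''$ denote $P_t,P_{t-1}$ computed with these signs. The simulator draws $y_t$ with density $(2\pi\vartheta^2)^{-1/2}P_t'/P_{t-1}''$.

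We change the signs of the light grains one at a time. Put $H^2=C_1QL$ with $C_1$ large, and $\lambda=e^{-H^2/16}$. With the other coordinates fixed, the integrand has the form $\exp(-|w-U_ia|^2/2)$, where $a$ is the column divided by $\vartheta$. For large $L$, $H|a|\le1$. There are two cases.

- If $|w|\le H$, Taylor's formula and the matching moments show that the integrals against $\mu_+$ and $\mu_-$ agree up to a factor $\exp(CH^3|a|^3)$.
- If $|w|>H$, both integrals are at most $\lambda^2$.

The sum of $|a|^3$ over the light grains is at most $\gamma Q\vartheta^{-3}$. Hence, with $\beta=CH^3\gamma Q\vartheta^{-3}$,

$$P_t'\le e^\beta(P_t+n\lambda^2),\qquad P_t\le e^\beta(P_t'+n\lambda^2).$$

The same inequalities relate $P_{t-1}''$ and $P_{t-1}$.

Both $Q\beta$ and $Qn\lambda$ tend to zero. On transcripts with $P_t\ge\lambda$ for all $t$, the simulated density is therefore at least $1-o(1)$ times the true density. The other transcripts have true probability at most

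$$\mathbb P(|u|>2\sqrt n)+Q\lambda(4\sqrt n/\vartheta)^Q=o(1).\qquad∎$$

**Theorem 2.** *For every sufficiently small $\varepsilon>0$ and all $L\ge L_0(\varepsilon)$, a randomized algorithm that estimates $\min F$ within $\varepsilon$ with probability at least $2/3$ for every $F\in\mathcal C$ needs at least $L^{c\log(1/\varepsilon)}$ evaluations in the worst case.*

*Proof.* Choose $b\asymp\Delta^{-2}$ so that Lemma 9 gives $|\ell(z^*)-\pi_\tau|\le\Delta/8$ with probability at least $0.95$. Take the largest $k$ with $\varepsilon\le\Delta^2|R_0|/128$. Then $k\asymp\log(1/\varepsilon)$.

Let $s=\Delta/8$ and $F_s=F+s|R_0|\ell$. With probability $1-o(1)$, the perturbed $F$ and $F_s$ both belong to $\mathcal C$. An evaluation of $F$ gives one of $F_s$. By strong convexity,

$$\Big|\frac{\min F_s-\min F}{s|R_0|}-\ell(z^*)\Big|\le\frac s2 .$$

Run the algorithm a constant number of times on $F$ and $F_s$, and take medians. Comparing the estimated quotient with $-\Delta/2$ identifies $\tau$ with probability at least $0.8$.

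Let $Q$ be the total number of evaluations, which we may assume is at most $N$. Lemmas 10 and 11 give $(QL)^{11}(CL^{-1/8})^k\ge1/2$. Hence $Q\ge L^{k/100-1}$ for large $L$. ∎

Together with Proposition 4 in the Appendix, this determines the exponent in the convex case.

**Corollary 1.** *For small $\varepsilon$ and $N\ge N_0(\varepsilon)$, the optimal number of evaluations for estimating $\min F$ within $\varepsilon$ on $\mathcal C$ is $(\log N)^{\Theta(\log(1/\varepsilon))}$.*

## 5 Conclusions And Perspectives

At any fixed tolerance, the cost of global black-box minimization on $\mathcal F$ grows like a power of the number of resolution levels. Convexity, smoothness of the solution and scale separation are all unnecessary. The proof uses only that details at different levels are nearly orthogonal and that their total energy is bounded.

The result concerns complexity. The exponent in Theorem 1 is far too large for the algorithm to be used as it stands. For the full class $\mathcal F$, we have only placed the optimal exponent between $c\log(1/\varepsilon)$ and $\varepsilon^{-C}$. Energies with linear growth or higher derivatives, such as the minimal surface and MOREBV tests of [8], are not covered. For higher derivatives, it would be natural to replace multilinear prediction by the smoother schemes used there.

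## References

1. E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, *Arch. Ration. Mech. Anal.* 86 (1984).
2. R. Altmann, P. Henning, D. Peterseim, Numerical homogenization beyond scale separation, *Acta Numer.* 30 (2021).
3. A. Andoni, R. Krauthgamer, Y. Pogrow, On solving linear systems in sublinear time, arXiv:1809.02995.
4. S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *J. ACM* 45 (1998).
5. I. Babuška, J. Osborn, Can a finite element method perform arbitrarily badly?, *Math. Comp.* 69 (2000).
6. L. Balazi, M. Deiml, D. Peterseim, Quantum enhanced numerical homogenization, arXiv:2603.28521.
7. M. Deiml, D. Peterseim, Quantum realization of the finite element method, arXiv:2403.19512.
8. R. Donat, S. López-Ureña, A multiresolution approach to solve large-scale optimization problems, arXiv:2207.12136.
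9. W. E, B. Engquist, The heterogeneous multiscale methods, *Commun. Math. Sci.* 1 (2003).
10. W. E, M. Hutzenthaler, A. Jentzen, T. Kruse, Multilevel Picard iterations for solving smooth semilinear parabolic heat equations, *Partial Differ. Equ. Appl.* 2 (2021).
11. E. Frandi, A. Papini, Coordinate search algorithms in multilevel optimization, *Optim. Methods Softw.* 29 (2014).
12. D. Gavinsky, T. Lee, M. Santha, S. Sanyal, A composition theorem for randomized query complexity via max-conflict complexity, *ICALP* (2019).
13. D. A. Goldberg, Y. Chen, Beating the curse of dimensionality in options pricing and optimal stopping, arXiv:1807.02227.
14. S. Gratton, A. Sartenaer, Ph. L. Toint, Recursive trust-region methods for multiscale nonlinear optimization, *SIAM J. Optim.* 19 (2008).
15. A. Harten, Multiresolution representation of data: a general framework, *SIAM J. Numer. Anal.* 33 (1996).
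16. M. Kearns, Y. Mansour, A. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Mach. Learn.* 49 (2002).
17. N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* 117 (2000).
18. J. L. Lewis, On very weak solutions of certain elliptic systems, *Comm. Partial Differential Equations* 18 (1993).
19. G. W. Milton, *The Theory of Composites*, Cambridge University Press, 2002.
20. H. Moulinec, P. Suquet, A numerical method for computing the overall response of nonlinear composites with complex microstructure, *Comput. Methods Appl. Mech. Engrg.* 157 (1998).
21. S. Müller, Homogenization of nonconvex integral functionals and cellular elastic materials, *Arch. Ration. Mech. Anal.* 99 (1987).
22. S. G. Nash, A multigrid approach to discretized optimization problems, *Optim. Methods Softw.* 14 (2000).
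23. F. Nazarov, S. Treil, A. Volberg, The $Tb$-theorem on non-homogeneous spaces, *Acta Math.* 190 (2003).

## Appendix A. On the uniformly convex case

**Proposition 4.** *For $F\in\mathcal C$ and $0<\varepsilon\le1/2$, $L^{C\log(1/\varepsilon)}$ evaluations suffice to estimate $\min F$ within $\varepsilon$ with probability at least $2/3$.*

*Proof. The kernel of $\Gamma$.* Write $(\Gamma p)(x)=\sum_y\Gamma(x,y)p(y)$. By odd reflection, $\Gamma$ is a restriction of the periodic projection on $(\mathbb Z/2J\mathbb Z)^d$. The latter has symbol $aa^*/|a|^2$, where $a_l=e^{i\theta_l}-1$.

Split this symbol smoothly into $O(L)$ pieces supported where $|\theta|\asymp2^{-j}$. Summation by parts bounds the kernel of each piece by $C2^{-jd}(1+2^{-j}|x|)^{-d-1}$. Hence all row and column sums of $|\Gamma(x,y)|$ are at most $CL$.

*A fixed point equation.* Let $t=2/(\kappa+\kappa^{-1})$ and $B_x(\xi)=\xi-tD\bar f_x(\xi)$. Then $B_x(0)=0$ and $\operatorname{Lip}(B_x)\le\rho:=(\kappa^2-1)/(\kappa^2+1)$. The gradient $p^*$ of the minimizer solves

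$$p^*=-tq+\Gamma B(p^*).$$

Replace $B_x$ by $0$ on the cells that are not inner. By Lemma 1, the new fixed point $\tilde p$ satisfies $\|\tilde p-p^*\|\le Ch^c$. We may assume that $J\ge\varepsilon^{-C}$. Otherwise the original iteration, which is preconditioned gradient descent, can be run in full within the budget.

*Sampling.* Put $P_0=0$ and

$$P_n(x)=-tq_x+\sum_{l=1}^{n-1}\frac1{M^{n-l}}\sum_{i=1}^{M^{n-l}}\frac{\Gamma(x,y_{l,i})}{\pi_x(y_{l,i})}\Big[B_{y_{l,i}}\big(P_l(y_{l,i})\big)-B_{y_{l,i}}\big(P_{l-1}(y_{l,i})\big)\Big].$$

The cells $y_{l,i}$ are drawn with probability $\pi_x(y)\propto|\Gamma(x,y)|$, and every recursive call uses fresh randomness. Then $\mathbb EP_n=-tq+\Gamma\,\mathbb EB(P_{n-1})$.

Let $\epsilon_n^2=\mathbb E\|P_n-\tilde p\|^2$. Separating bias and variance gives

$$\epsilon_n\le\rho\,\epsilon_{n-1}+CL\sum_{l=1}^{n-1}M^{-(n-l)/2}(\epsilon_l+\epsilon_{l-1}).$$

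With $M=C'L^2$ for a large integer $C'$, induction yields $\epsilon_n\le C((1+\rho)/2)^n$.

By Lemma 2, one value of $P_n$ costs $(CM)^n$ evaluations. The finite difference errors can be made negligible, since the recursion is Lipschitz in them and the sampling does not depend on $F$. We take $n=\lceil C\log(1/\varepsilon)\rceil$, so that $\epsilon_n\le\varepsilon$.

*The minimum value.* We use (2). Average $\tilde f_x(P_n(x))$ over $\varepsilon^{-C}$ uniformly random cells, counting non-inner cells as zero, and add $F(0)$. Replacing $P_n$ by $p^*$, and computing $\bar f_x$ by Lemma 2, causes a mean absolute error of at most $C\varepsilon$.

By Lemma 1 and Hölder's inequality, $\tilde f_x(p^*(x))$ has a bounded moment of order $1+c$. The sampling error and the contribution of the omitted cells are therefore also at most $C\varepsilon$ in mean. Markov's inequality, with $\varepsilon$ replaced by $c\varepsilon$, completes the proof. ∎
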